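\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\begin{center}
\textbf{\large Convex Lyapunov Functions for Random Recurrent Neural Networks\\ and the Reduction of Dissipativity Domain}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract} The method of Reduction of Dissipativity Domain works with convex sets, and it can fail on a globally exponentially stable network. We determine its range for the single layer network $x_{k+1}=gX\phi(x_k)$ without bias, where the entries of $\sqrt n\,X$ are i.i.d., symmetric and sub-Gaussian with variance one. For every $\varepsilon>0$, with probability exponentially close to one, there is a norm in which $X$ and all coordinatewise $1$-Lipschitz functions $\phi$ with $\phi(0)=0$ have gain at most $1+\varepsilon$. It is equivalent to the Euclidean norm with a constant independent of $n$. Hence for every fixed $g<1$ one convex Lyapunov function serves all these transfer functions, and for the bounded ones the method converges geometrically with $C^n$ constraints. For sigmoids with slope one at the origin the threshold $g=1$ is sharp. For such sigmoids and Gaussian weights we prove two lower bounds, each with probability tending to one. Convex forms of any fixed degree, quadratic forms included, fail as Lyapunov functions when $g$ is close to one. For $1/2\le g<1$ a polyhedral Lyapunov norm needs exponentially many facets.

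\section{Introduction and Problem Setting}

This paper concerns the existence of convex Lyapunov functions for the Recurrent Neural Network (RNN)
\begin{equation}\label{net}
x_{k+1}=W\phi(x_k),\qquad x_k\in\R^n .
\end{equation}
Here $W$ is the weight matrix, and the scalar transfer function $\phi$, with $\phi(0)=0$, is applied to every coordinate. A Lyapunov function is a continuous positive definite $V$ such that $V(W\phi(x))<V(x)$ for all $x\ne0$.

The $NL_q$ criterion \cite{SVD} and the circle criterion \cite{BP02} establish stability of \eqref{net} by producing a quadratic Lyapunov function. To reach networks which these criteria miss, Barabanov and Prokhorov \cite{BP03} proposed the method of reduction of dissipativity domain. Given a finite set $\mathcal L$ of directions, put $P_0=\R^n$ and
\begin{equation}\label{method}
P_{k+1}=\Big\{x\in P_k:\ \ip{l}{x}\le\sup_{z\in P_k}\ip{l}{W\phi(z)}\ \text{ for all } l\in\mathcal L\Big\}.
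\end{equation}
Then $W\phi(P_k)\subset P_{k+1}$. If the polytopes $P_k$ shrink to the origin, the network is globally asymptotically stable. Suitable constraints exist when the network has a convex Lyapunov function \cite{BP03,BS}. Barabanov and Singh \cite{BS} studied the maximization in \eqref{method}. For a class of transfer functions which includes $\tanh$ and $\arctan$, they proved that a sum $\sum_ic_i\phi(x_i)$ with nonzero coefficients has at most one local maximum on each hyperplane.

This leaves open how often a convex Lyapunov function exists. For linear difference inclusions it exists whenever the inclusion is exponentially stable \cite{RS,MP}. For nonlinear maps convexity is a further requirement (see \cite{AJ18} for switched systems), because a convex hull contains states which no trajectory reaches. Section 2 exhibits a globally exponentially stable $\tanh$ network on which the method fails.

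The standard model of a typical network is $W=gX$, where $X$ has independent centered entries of variance $1/n$. For large $n$ the spectral radius of $W$ is close to $g$, while its operator norm is close to $2g$. The Euclidean norm is thus a Lyapunov function for $g<1/2$; this gap is discussed in \cite{ZMW}. Mean field theory places the loss of stability at $g=1$ \cite{SCS}, but it follows trajectories whose initial state is independent of $W$. For Gaussian weights and $g<1$, Touboul \cite{Tou} proved that equilibria far from the origin are exponentially unlikely. These results do not control the convex sets in \eqref{method}.

\underline{Problem Setting}: For which $g$ does a large random network have a convex Lyapunov function, so that the polytopes \eqref{method} can be made to shrink? Can this function be taken quadratic?

For i.i.d.\ symmetric sub-Gaussian weights and sigmoids of unit slope, we show that the method works for every fixed $g<1$. For $g>1$ the origin is unstable, so the method has no asymptotic conservatism on these networks. The reason is a statement about norms. The linear map $X$ has gain near one in a norm adapted to $X$, and $\phi$ has gain one in the Euclidean norm. We construct a single norm with both properties, for all $1$-Lipschitz $\phi$ at once. For Gaussian weights and $g$ close to one, the answer to the second question is negative, even if convex forms of any fixed degree are allowed. Degree lower bounds for specially constructed switched linear systems appear in \cite{AJ16}.

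The proof measures a convex set by its width in a random direction. Convex hulls do not change this width, and $\phi$ does not increase it, by the contraction principle \cite{LT}. These two facts are the usual way to bound the complexity of feedforward networks \cite{BM,GRS}. The difficulty here is that the same matrix acts at every step. We remove this dependence by resampling one direction of $X$, which plays the role of Gaussian conditioning \cite{Bol}.

Section 2 relates the method to convex Lyapunov functions, and Section 3 lists the assumptions. The resampling is constructed in Section 4 and used in Section 5 to bound the convexified reachable sets. Section 6 contains the lower bounds. The main result is stated in Section 7 and is followed by examples.

\section{Convex Lyapunov Functions and the Method}

\underline{Notation}: $|\cdot|$ is the Euclidean norm of a vector or the corresponding operator norm, and $B$ is the closed Euclidean unit ball. The $\ell_1$ and $\ell_\infty$ norms are $|\cdot|_1$ and $|\cdot|_\infty$. The orthogonal projection onto a subspace $E$ is $\Pi_E$.

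We first check that a Lyapunov norm makes the method converge, with directions which need not be adapted to that norm.

\begin{prop}\label{poly}
Let $\|\cdot\|$ be a norm with $|x|\le\|x\|\le R|x|$, and let $\|\cdot\|_*$ be its dual. Let $\mathcal L=-\mathcal L$ be a finite $\delta$-net of the unit sphere, where $\delta R<1$. Put
\[
V(x)=\max_{l\in\mathcal L}\frac{\ip lx}{\|l\|_*},\qquad \mu=\frac{1+\delta R}{1-\delta R}.
\]
Then $V(x)\le\|x\|\le\mu V(x)$. If $\|W\phi(x)\|\le r\|x\|$ for all $x$, then $V(W\phi(x))\le\mu rV(x)$. If moreover $\phi$ is bounded, then $\sup_{P_k}V\le(\mu r)^{k-1}\sup_z\|W\phi(z)\|$ for $k\ge1$.
\end{prop}
\begin{proof}
Clearly $V(x)\le\|x\|$. Given $x$, choose $f$ with $\|f\|_*=1$ and $\ip fx=\|x\|$. Since $|f|\le R$, some positive multiple $f'$ of a vector in $\mathcal L$ satisfies $\|f-f'\|_*\le|f-f'|\le\delta R$. Hence
\[
\|x\|\le\ip{f'}x+\delta R\|x\|\le(1+\delta R)V(x)+\delta R\|x\|.
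\]
This gives the first two assertions. The third follows because \eqref{method} implies $\sup_{P_{k+1}}V\le\sup_{z\in P_k}V(W\phi(z))$.
\end{proof}

Next we show that stability alone is not sufficient.

\begin{prop}\label{six}
There is a globally exponentially stable network \eqref{net} with $n=6$ and $\phi=\tanh$ which has no convex Lyapunov function, and for which the sets \eqref{method} do not shrink to the origin for any $\mathcal L$.
\end{prop}
\begin{proof}
Write the state as $(a;b_1,b_2;c_1,c_2,c_3)$. For small $\epsilon>0$ define the next state by
\[
b^+=(\epsilon,2\epsilon)\,\phi(a),\qquad c^+=(\epsilon u,2\epsilon u,\epsilon v),\qquad
a^+=32\Big(\frac{\phi(c_3)}{\epsilon}-\frac{2\phi(c_1)-\phi(c_2)}{2\epsilon^3}\Big),
\]
where $u=\phi(b_1)/\epsilon$ and $v=(2\phi(b_1)-\phi(b_2))/(2\epsilon^3)$. This map $F$ has the form \eqref{net}. For $|t|\le2$,
\[
p(t):=\frac{\phi(\epsilon t)}{\epsilon}=t+O(\epsilon^2|t|),\qquad
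q(t):=\frac{2\phi(\epsilon t)-\phi(2\epsilon t)}{2\epsilon^3}=t^3+O(\epsilon^2|t|).
\]
Three steps send $a$ to $32\,[p(q(t))-q(p(t))]=O(\epsilon^2|a|)$, where $t=\phi(a)$. After two steps the other coordinates are Lipschitz functions of earlier values of $a$, vanishing at zero. So the network is globally exponentially stable for small $\epsilon$.

Let $I$ be the segment of states $(a;0;0)$ with $|\phi(a)|\le1/2$. Take the points of $F^2(I)$ given by $t=1/2$ and $t=-1/4$, and average them with weights $1/3$ and $2/3$. The average has $u=O(\epsilon^2)$ and $v=1/32+O(\epsilon^2)$, so $F$ sends it to $(1+O(\epsilon^2);0;0)$. Since $F$ is odd and $\tanh1>1/2$,
\[
I\subset\conv F\big(\conv F^2(I)\big).
\]
Therefore $I\subset P_{3k}$ for all $k$. If $V$ were a convex Lyapunov function, the set $\{V<\max_IV\}$ would be convex and invariant and would contain $F(I)$. It would then contain $I$, which is impossible.
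\end{proof}

\section{Assumptions about Weights and Transfer Functions}

Fix $K\ge1$. Call a random variable $\zeta$ \emph{regular} if it is symmetric, $\E\zeta^2=1$, and $\E e^{\lambda\zeta}\le e^{K^2\lambda^2/2}$ for all real $\lambda$.

\textit{Assumption 1}: $X=n^{-1/2}(\zeta_{ij})_{i,j=1}^n$, where the $\zeta_{ij}$ are independent copies of a fixed regular variable $\zeta$.

\textit{Assumption 2}: $\phi$ belongs to the class $\Phi$ of all $1$-Lipschitz functions $\R\to\R$ with $\phi(0)=0$.

\textit{Assumption 3}: $\phi\in\Phi$ is odd, bounded and nondecreasing, and $\phi'(0)=1$. We call such a function a \emph{sigmoid}. This assumption is used only for the negative results.

\underline{Notation}: For a set $D\subset\R^n$ put
\[
\Phi(D)=\{\phi(x):\phi\in\Phi,\ x\in D\},\qquad s(D,h)=\sup_{x\in D}\ip hx .
\]
Let $|x|_{(\nu)}$ be the Euclidean norm of the $\nu$ entries of $x$ of largest modulus. This is a norm, and $|\phi(x)|_{(\nu)}\le|x|_{(\nu)}\le|x|$ for $\phi\in\Phi$.

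A \emph{test vector} is a random $h\in\R^n$ such that $\sqrt n\,h$ has i.i.d.\ regular entries, whose law may depend on $n$. Examples are $h\sim N(0,I/n)$, and $h=X^Te$ for any deterministic unit vector $e$.

In Sections 3--5 all vectors, subspaces and events are sequences indexed by $n$, and the positive constants $c,C$ depend only on $K$. An event \emph{holds at rate} $\gamma$ if its complement has probability at most $e^{-\gamma n+o(n)}$. Suppose that an event which depends on a unit vector holds at rate $\gamma$ for every sequence of unit vectors. By taking a nearly worst vector for each $n$, we see that the bound is uniform. We may then intersect $e^{o(n)}$ such events, or substitute an independent random unit vector, without changing the rate.

We use the following standard facts \cite{Ver}. The unit ball or sphere of a $d$-dimensional normed space has a $\delta$-net with at most $(1+2/\delta)^d$ points. The norm of a linear form is at most twice its maximum on a $1/2$-net. The same holds for bilinear forms, and for moduli of quadratic forms, on $1/4$-nets. For a test vector $h$, a subspace $E$ and $0<\theta\le1$,
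\begin{equation}\label{std}
\PP(|X|>C)\le2e^{-n},\quad \PP(|h|>1+\theta)\le2e^{-c\theta^2n},\quad \PP(|\Pi_Eh|>\theta)\le5^{\dim E}e^{-c\theta^2n}.
\end{equation}
Finally, let $Y\in\R^d$ satisfy $\E e^{\ip aY}\le e^{\sigma^2|a|^2/2}$ for all $a$. Integrating over a Gaussian vector $a$ gives
\begin{equation}\label{square}
\E e^{\lambda|Y|^2/2}\le(1-\lambda\sigma^2)^{-d/2}\qquad(0\le\lambda<\sigma^{-2}).
\end{equation}

\section{Resampling One Direction of the Weight Matrix}

In this section we replace $X$ by a nearby copy which is independent of a prescribed combination of the rows of $X$. For Gaussian weights it suffices to replace $ee^TX$ by an independent copy, a change of rank one. In general two small error terms appear.

\begin{lem}\label{resample}
Let $e$ be a deterministic unit vector. There are a unit vector $\tilde e$, a subspace $F$, an integer $\nu$ and a number $\epsilon_n$, all deterministic, with
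\[
|e-\tilde e|\to0,\qquad \dim F=o(n),\qquad \nu=o(n),\qquad \epsilon_n\to0,
\]
and a coupling of $X$ with a matrix $X'$ of the same law, such that:
\begin{enumerate}[\rm(i)]
\item $X'$ is independent of $X^T\tilde e$;
\item for every fixed $\eta\in(0,1)$, the following holds at rate $c\eta^8$:
\[
|\Pi_{F^\perp}(X-X')x|\le\epsilon_n|x|+\eta|x|_{(\nu)}\quad\text{for all }x\in\R^n .
\]
\end{enumerate}
\end{lem}
\begin{proof}
Round the entries of $e$ to multiples of $n^{-2/3}$ and normalize, to obtain $\tilde e$. Then $|e-\tilde e|=O(n^{-1/6})$. The level sets of $\tilde e$ divide the row indices into $b=O(n^{2/3})$ blocks, of sizes $m_1,\dots,m_b$.

We construct two vectors $Y,Y'\in\R^n$, independently on each block. On block $i$ take two independent samples of $m_i$ copies of $\zeta$. Sort both in increasing order, and apply to both the same uniformly random permutation, independent of the samples. Each of $Y,Y'$ has i.i.d.\ entries. The number $\ip{\tilde e}Y$ depends only on the first samples, so it is independent of $Y'$. Use $n$ independent copies of $(Y,Y')/\sqrt n$ as the columns of $X$ and $X'$. This proves (i).

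Put $Z=Y-Y'$ and $\Delta=X-X'$. Then $\E Z=0$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{subg}
\E e^{\ip aZ}\le e^{2K^2|a|^2}\qquad(a\in\R^n).
\end{equation}

\underline{Claim 1}: For every fixed $\eta\in(0,1)$, $|Z|\le\eta\sqrt n$ at rate $c\eta^8$.

Let $\delta_i$ be the uniform distance between the empirical distribution functions of the two samples on block $i$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas}, applied to each sample, gives $\PP(\delta_i>t)\le4e^{-m_it^2/2}$. Thus $\E e^{m_i\delta_i^2/4}\le5$, and
\begin{equation}\label{dkw}
\PP\Big(\sum_im_i\delta_i^2>\tau^2n\Big)\le5^be^{-\tau^2n/4}.
\end{equation}
Let $\bar Y,\bar Y'$ be obtained by clipping all entries to $[-A,A]$. The samples are matched in increasing order. Hence the $\ell_1$ distance between $\bar Y$ and $\bar Y'$ on block $i$ is $m_i$ times the $L^1[-A,A]$ distance between the two distribution functions, which is at most $2Am_i\delta_i$. Outside the event in \eqref{dkw},
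\[
|\bar Y-\bar Y'|^2\le4A^2\sum_im_i\delta_i\le4A^2\tau n .
\]
Put $\kappa=1/(4K^2)$. By \eqref{square},
\[
\E e^{\kappa(|\zeta|-A)_+^2}\le1+e^{-\kappa A^2}\E e^{\kappa\zeta^2}\le1+\sqrt2\,e^{-\kappa A^2}\le e^{\kappa\eta^2/18}
\]
if $A=C/\eta$ with $C$ large. So $|Y-\bar Y|$ and $|Y'-\bar Y'|$ are at most $\eta\sqrt n/3$ at rate $\kappa\eta^2/18$. Choosing $\tau=\eta^2/(36A^2)$ proves Claim 1.

Since $\E|Z|^4\le Cn^2$, Claim 1 gives $\E|Z|^2\le\sigma_n^4n$ for some positive $\sigma_n\to0$. Let $F$ be spanned by the eigenvectors of $\E ZZ^T$ with eigenvalues greater than $\sigma_n^2$. Then $\dim F\le\sigma_n^2n$.

\underline{Claim 2}: There is a sequence $L=L_n\to\infty$ such that, at rate $1$, $|\Pi_{F^\perp}\Delta v|\le14/L$ for all $v$ in $Q=\{v:|v|\le1,\ |v|_\infty\le L/\sqrt n\}$.

Let $a\perp F$, $|a|\le L^2$ and $S=\ip aZ$. Using \eqref{subg},
\[
\E e^S\le1+\tfrac12\E S^2e^{|S|}\le1+\tfrac12(\E S^2)^{1/2}(\E S^2e^{2|S|})^{1/2}\le1+C(K,L)\,\sigma_n|a|^2 .
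\]
Let $L\to\infty$ so slowly that $C(K,L)\sigma_n\le L^{-2}$. For $u\in B\cap F^\perp$ and $v\in Q$, apply this bound to column $j$ with $a=L\sqrt n\,v_ju$. We obtain $\E e^{Ln\ip u{\Delta v}}\le e^n$, so $\PP(\ip u{\Delta v}>7/L)\le e^{-6n}$. Take $1/4$-nets of $B\cap F^\perp$ and of $Q$, each in its own norm. There are at most $81^n\le e^{5n}$ pairs of net points, and Claim 2 follows.

\underline{Claim 3}: Put $\nu=\lceil n/L^2\rceil$. At rate $c\eta^8$, $|\Delta v|\le\eta|v|$ for all $v$ with at most $\nu$ nonzero entries.

Let $\Delta_j$ be the columns of $\Delta$. For a fixed unit vector $v$,
\[
|\Delta v|^2=\sum_jv_j^2|\Delta_j|^2+H(v),\qquad H(v)=\sum_{i\ne j}v_iv_j\ip{\Delta_i}{\Delta_j}.
\]
The number $H(v)$ is the average, over all $J\subset\{1,\dots,n\}$, of $4\ip{\sum_{j\in J}v_j\Delta_j}{\sum_{j\notin J}v_j\Delta_j}$. The two sums are independent. Jensen's inequality, \eqref{subg} and \eqref{square} give
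\[
\E e^{\lambda nH(v)}\le(1-256K^4\lambda^2)^{-n/2}\qquad(|\lambda|<1/(16K^2)).
\]
Hence $|H(v)|\le\eta^2/4$ at rate $c\eta^4$. Apply this on $1/4$-nets of the unit spheres of all $\nu$-dimensional coordinate subspaces, which together have at most $\binom n\nu9^\nu=e^{o(n)}$ points. Then $|H|\le\eta^2/2$ on all these spheres. By Claim 1, $\max_j|\Delta_j|\le\eta/2$ at rate $c\eta^8$. This proves Claim 3.

Finally, split $x$ into its $\nu$ largest entries and the remainder. The remainder lies in $|x|Q$. Claims 2 and 3 give (ii) with $\epsilon_n=14/L$.
\end{proof}

\section{Widths of the Convexified Reachable Sets}

Consider the symmetric compact convex sets
\begin{equation}\label{omega}
\Omega_0=\{0\},\qquad \Omega_{t+1}=\conv\big(X\Omega_t\cup\Phi(\Omega_t)\big)+B .
\end{equation}
The operator norm of $X$ bounds their radii only exponentially in $t$. In this section we obtain a polynomial bound. We begin with the effect of $\Phi$ on the width.

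\begin{lem}\label{contract}
Let $R,w\ge0$ and $0<\gamma\le c$ be fixed. Let $h$ be a test vector, and let $D\subset RB$ be a nonempty random compact set independent of $h$. If $s(D,h)\le w$ at rate $\gamma$, then $s(\Phi(D),h)\le w+1$ at rate $\gamma$.
\end{lem}
\begin{proof}
For fixed $\phi\in\Phi$ the contraction principle \cite[proof of Theorem 4.12]{LT} gives
\begin{equation}\label{cp}
\E\big(s(\phi(D),h)-w\big)_+\le\E\big(s(D,h)-w\big)_+ .
\end{equation}
We recall the reason. Remove $\phi$ from one coordinate $i$ at a time, conditioning on everything except the sign of $h_i$. One has to compare the pair of numbers $\sup_x(a(x)\pm|h_i|\phi(x_i))$ with the pair $\sup_x(a(x)\pm|h_i|x_i)$, where $a(x)$ collects the other coordinates. The first pair has no larger maximum, since $|\phi(u)|\le|u|$. It has no larger sum, since $\phi$ is $1$-Lipschitz. So every convex nondecreasing function has no larger average on it.

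The right side of \eqref{cp} is at most $R\,\E(|h|\mathbf 1_{s(D,h)>w})$. Every moment of $|h|$ is bounded in $n$, so H\"older's inequality bounds this by $e^{-\gamma n+o(n)}$. Thus $s(\phi(D),h)\le w+1/2$ at rate $\gamma$, uniformly in $\phi$.

In the uniform norm on $[-R,R]$, the class $\Phi$ has a $1/(4\sqrt n)$-net with $e^{O(\sqrt n)}$ elements. Replacing $\phi$ by the nearest element changes $\phi(x)$ by at most $1/4$ for $x\in RB$. Intersect the events for the net with the event $|h|\le2$.
\end{proof}

Resampling will create additional disturbances, so we prove a statement which allows for them. Fix an integer $T\ge2$ and a number $R\ge1$. For a subspace $E$ and an integer $0\le j\le T$, define $D_t=D_t(X,E,j)$ by $D_0=\{0\}$ and
\begin{equation}\label{dt}
D_{t+1}=RB\cap\Big[\conv\big(XD_t\cup\Phi(D_t)\big)+\Big(1+\frac jT\Big)B+20Tj\,(B\cap E)\Big].
\end{equation}
The last summand is long, but its width in a random direction is small.

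\begin{prop}\label{width}
Let $\gamma=cT^{-32}$, with $c$ small enough and independent of $R$. For every deterministic $E$ with $\dim E=o(n)$, the following hold at rate $\gamma$.
\begin{enumerate}
\item[$(A_t)$] If $t+j\le T$ and $h$ is a test vector independent of $X$, then $s(D_t,h)\le5t$.
\item[$(B_t)$] If $t+j\le T-1$ and $e$ is a deterministic unit vector, then $s(XD_t,e)\le5t+1$.
\end{enumerate}
\end{prop}
\begin{proof}
Put $\theta=1/(20T^2)$ and $\eta=1/(64T^4)$. Choose $\gamma$ no larger than the rates in \eqref{std} and in Lemmas \ref{resample} and \ref{contract}. We prove the statements in the order $A_0,B_0,A_1,B_1,\dots$, each for all admissible $E$ and $j$. The statement $A_0$ is trivial.

\underline{Step 1}: $A_t$ and $B_t$ imply $A_{t+1}$.

Let $t+1+j\le T$. Condition on $h$ and apply $B_t$ with $e=h/|h|$ when $h\ne0$. This gives $s(XD_t,h)\le(5t+1)|h|$. By $A_t$ and Lemma \ref{contract}, $s(\Phi(D_t),h)\le5t+1$. By \eqref{std}, $|h|\le1+\theta$ and $|\Pi_Eh|\le\theta$. All four events hold at rate $\gamma$, and on their intersection
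\[
s(D_{t+1},h)\le(1+\theta)(5t+1)+2(1+\theta)+20T^2\theta=5t+4+\theta(5t+3)\le5(t+1).
\]

\underline{Step 2}: $A_t$ and $B_0,\dots,B_{t-1}$ imply $B_t$.

Let $t+j\le T-1$. Apply Lemma \ref{resample} to $e$, and put $D_i'=D_i(X',E+F,j+1)$. For $i<t$ we have $i+j+1\le T-1$, so $B_i$ applies to both $D_i$ and $D'_i$. Use it on $1/2$-nets of the unit spheres of $F$ and of all $\nu$-dimensional coordinate subspaces. These nets have $e^{o(n)}$ points in total. At rate $\gamma$ we obtain, for all $i<t$,
\begin{equation}\label{amp}
|\Pi_FXx|\le10T,\quad |Xx|_{(\nu)}\le10T\quad(x\in D_i),\qquad\quad |\Pi_FX'x|\le10T\quad(x\in D_i').
\end{equation}
Assume \eqref{amp}, the event of Lemma \ref{resample}(ii), and $|X|\le C$.

The norm $|\cdot|_{(\nu)}$ is not increased by $\Phi$. By \eqref{dt} and \eqref{amp}, its maximum over $D_i$ grows by at most $10T+2+20T^2\le32T^2$ per step. It is therefore at most $32T^3$. For large $n$, for $i<t$ and for $x\in D_i$,
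\begin{equation}\label{small}
|\Pi_{F^\perp}(X-X')x|\le\epsilon_nR+32T^3\eta\le1/T .
\end{equation}
We now show that $D_i\subset D_i'$ for all $i\le t$. This is true for $i=0$. If it is true for some $i<t$, then \eqref{amp} and \eqref{small} give
\[
Xx\in X'x+\tfrac1TB+20T(B\cap F)\qquad(x\in D_i).
\]
Substitution in \eqref{dt} yields $D_{i+1}\subset D'_{i+1}$. Consequently, for large $n$,
\[
s(XD_t,e)\le s(D_t,X^T\tilde e)+CR|e-\tilde e|\le s(D_t',X^T\tilde e)+1 .
\]
The vector $X^T\tilde e$ is a test vector independent of $X'$, and $t+j+1\le T$. By $A_t$, applied to $X'$, the right side is at most $5t+1$ at rate $\gamma$.
\end{proof}

Because the probabilities are exponentially small, a bound on the width gives a bound on the radius.

\begin{cor}\label{radius}
Fix $T\ge2$, and put $R=10T/\sqrt\gamma=CT^{17}$. Then $\Omega_T\subset RB$ at rate $7\gamma/8$.
\end{cor}
\begin{proof}
Take $j=0$, $E=\{0\}$, and $h\sim N(0,I/n)$ independent of $X$. Let $t\le T$. If $D_t$ contains a point of length $R$, then
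\[
\PP\big(s(D_t,h)>5T\mid X\big)\ge\PP\big(N(0,1)>\sqrt{\gamma n}/2\big)=e^{-\gamma n/8+o(n)} .
\]
By $A_t$, such a point exists with probability at most $e^{-7\gamma n/8+o(n)}$. A convex set which contains the origin and leaves $RB$ has a point of length $R$. Hence, at rate $7\gamma/8$, the intersection with $RB$ in \eqref{dt} removes nothing up to time $T$, and $D_T=\Omega_T$.
\end{proof}

This bound will produce the Lyapunov norm. Before stating the result, we show that such a norm cannot be simple.

\section{Forms of Fixed Degree and Polytopes with Few Facets}

In this section $\zeta$ is standard normal, $\phi$ is a fixed sigmoid, and $W=gX$ with fixed $g\in[1/2,1)$. We write $\xi$ for a standard normal variable, $G$ for a standard normal vector, $\omega$ for a vector of independent random signs, and $\circ$ for the coordinatewise product. Expectations over these auxiliary variables are taken with $X$ fixed.

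\begin{lem}\label{entries}
Fix an integer $q\ge1$, and put $S=XX^T$, $\Sigma_0=(X^q)^TX^q$ and $\Sigma_1=X^q\Sigma_0(X^q)^T$. The expectations of $S,S^2,\Sigma_0,\Sigma_1$ are multiples of the identity, with factors tending to $1,2,1,q+1$. With probability tending to one, $X$ is invertible, $|X|\le3$, and every entry of the four matrices is within $n^{-1/3}$ of its expectation.
\end{lem}
\begin{proof}
The expectations are scalar by orthogonal invariance. The limit of $n^{-1}\E\operatorname{tr}(X^q(X^q)^T)^p$ is the Fuss--Catalan number $\frac1{qp+1}\binom{qp+p}p$ \cite{AGT}, which gives the four factors. The complement of the convex set $\{|X|\le3\}$ has exponentially small probability. On that set every entry is a Lipschitz function of $X$ in the Frobenius norm, with a constant depending only on $q$. Apply Gaussian concentration to a Lipschitz extension, and take a union bound over the entries.
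\end{proof}

From now on we work on this event, with $n$ large. Suppose that a norm $V_1$ satisfies $V_1(W\phi(x))\le V_1(x)$ for all $x$. Then $\|y\|=V_1(Wy)$ is a norm, and
\begin{equation}\label{inv}
\|\phi(Wy)\|\le\|y\|,\qquad \|Wy\|\le\|y\| .
\end{equation}
The second inequality follows from the first by scaling $y$ towards zero. Put $M=\max\{\|y\|:|y|_\infty\le1\}$.

\begin{lem}\label{cube}
Every norm satisfying \eqref{inv} has $M\le C\,\E\|G\|$, where $C$ depends only on $\phi$.
\end{lem}
\begin{proof}
Let $\chi_1,\dots,\chi_n$ be independent, equal to $1$ with probability $4/5$ and to $-4$ otherwise. They have mean zero and variance $4$. We have $\PP(\chi_1+2\xi>0)\ge\frac45\PP(\xi>-\frac12)>\frac12$. Since $\phi$ is a sigmoid, we can fix a large $t$ such that $\beta:=\E\phi(t(\chi_1+2\xi))>0$.

For $\sigma\in\{-1,1\}^n$ put $y=tX^T(\sigma\circ\chi)$ and $v^\sigma=\E\phi(Xy)$. Then
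\[
\sigma_i(Xy)_i=t\Big(S_{ii}\chi_i+\sum_{j\ne i}\sigma_i\sigma_jS_{ij}\chi_j\Big).
\]
By Lemma \ref{entries}, $S_{ii}\to1$, $\max_{j\ne i}|S_{ij}|\to0$ and $\sum_{j\ne i}S_{ij}^2\to1$, uniformly in $i$. The central limit theorem gives $\sigma_iv^\sigma_i\ge\beta/2$ for all $i$ and $\sigma$. For any vector $l$, a suitable $\sigma$ therefore has $\ip l{v^\sigma}\ge\beta|l|_1/2$. So the convex hull of the vectors $v^\sigma$ contains the cube $[-\beta/2,\beta/2]^n$.

It remains to bound $\|v^\sigma\|$. By \eqref{inv}, symmetrization, and the comparison of Rademacher and Gaussian sums \cite[Chapters 4 and 6]{LT},
\[
\|v^\sigma\|\le2\E\|y\|\le C\,\E\|X^T\omega\|\le C'\E\|X^TG\|\le3C'\E\|G\| .
\]
The last step uses $X^TX\le9I$.
\end{proof}

\begin{prop}\label{forms}
For every even $d$ there is $g_d\in(1/2,1)$, depending only on $d$ and $\phi$, with the following property. If $g_d<g<1$, then with probability tending to one no convex homogeneous polynomial of degree $d$ is a Lyapunov function of \eqref{net}.
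\end{prop}
\begin{proof}
Suppose that $V$ is such a function. Then $V_1=V^{1/d}$ is a norm, so we obtain a norm satisfying \eqref{inv} for which $U(y)=\|y\|^d$ is a form of degree $d$. In this proof the constants depend only on $d$ and $\phi$. In particular they do not depend on $q$.

\underline{Claim 1}: $M\le C\,\E\|\omega\|$, and $\E U(y)\le CM^d$ for $y\sim N(0,\Sigma_0)$.

The polynomial $p(t)=U(x+tz)$ is convex, and its coefficient of $t^d$ is $U(z)$. All norms on polynomials of degree at most $d-2$ are equivalent. Since $p''\ge0$, it follows that
\[
U(x+z)+U(x-z)-2U(x)=\int_{-1}^1(1-|t|)\,p''(t)\,dt\ge c\,U(z).
\]
By induction, $\sum_i\|z_i\|^d\le C\,\E\|\sum_i\omega_iz_i\|^d$ for any vectors $z_i$. Thus the norm has cotype $d$ with constant $C$. We use two classical consequences of cotype $d$, whose constants depend only on $d$ and on the cotype constant. The first is $\E\|G\|\le C\,\E\|\omega\|$ \cite[Theorem 12.27]{DJT}. The second is that every operator from $\ell_\infty^n$ into the space has $(d+1)$-summing norm at most $C$ times its norm \cite[Theorem 11.14]{DJT}. By Pietsch's theorem \cite[Theorem 2.12]{DJT}, there is then a probability vector $(\pi_i)$ with
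\[
\|z\|^{d+1}\le CM^{d+1}\sum_i\pi_i|z_i|^{d+1}\qquad(z\in\R^n).
\]
The first fact and Lemma \ref{cube} give the first part of the claim. The second part follows because the diagonal entries of $\Sigma_0$ are at most $2$.

\underline{Claim 2}: There is a nonzero finite sum $\psi(u)=\sum_{j\ge1}\alpha_j\phi(ju)$ such that $\E\,\psi(\xi)^p\xi^m=0$ for all odd $p<d$ and all integers $0\le m\le6d+6$.

These finitely many expectations are odd continuous functions of the coefficient vector $\alpha$. With enough terms, the Borsuk--Ulam theorem gives a common zero $\alpha\ne0$. For $0<z<1$,
\[
\int_0^\infty\psi(u)u^{-1-z}\,du=\Big(\sum_j\alpha_jj^z\Big)\int_0^\infty\phi(u)u^{-1-z}\,du .
\]
The last integral is finite and positive, and the sum does not vanish identically in $z$. Hence $\psi\not\equiv0$.

Now let $\E\Sigma_1=a_nI$, so that $a_n\to q+1$. Take $y\sim N(0,\Sigma_0)$ and put $x=X^qy/\sqrt{a_n}$. The covariance of $x$ differs from the identity by at most $n^{-1/3}$ in every entry.

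\underline{Claim 3}: $\E U(\psi(x))\ge cM^d$.

Consider a monomial $\prod_{i\in J}\psi(x_i)^{p_i}$ of degree $d$ in which some $p_i$ is odd. Write the covariance of $(x_i)_{i\in J}$ as $I+\Theta$. Since $\psi$ is bounded and $|J|\le d$, the expectation of the monomial is a smooth function of $\Theta$ near zero, with bounded derivatives. A derivative of order $r$ at zero is the standard Gaussian expectation of the monomial times a polynomial of degree at most $2r$. By Claim 2 it vanishes for $r\le3d+3$. The expectation is therefore $O(n^{-d-1})$.

The form $U$ has at most $n^d$ monomials. Its coefficients are at most $CM^d$, as one sees by restricting $U$ to $d$ coordinates. Random signs remove exactly the monomials with an odd exponent, so
\[
|\E U(\psi(x))-\E U(\omega\circ\psi(x))|\le CM^d/n .
\]
The vector $b=(\E|\psi(x_i)|)_i$ has all entries at least $c$. By Jensen's inequality and Claim 1,
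\[
\E U(\omega\circ\psi(x))\ge\big(\E\|\omega\circ b\|\big)^d\ge\big(c\,\E\|\omega\|\big)^d\ge c'M^d .
\]
This proves Claim 3 for large $n$.

On the other hand, \eqref{inv} gives $\|\phi(jx)\|\le jg^{-q}\|y\|/\sqrt{a_n}$. By Claim 1,
\[
\E U(\psi(x))\le C\big(g^{-q}a_n^{-1/2}M\big)^d .
\]
Comparison with Claim 3 yields $(q+1)g^{2q}\le C_0$, with $C_0$ independent of $q$. Choose an integer $q>2C_0$ and put $g_d=2^{-1/(2q)}$. For $g>g_d$ we have a contradiction.
\end{proof}

\begin{prop}\label{facets}
There is $c>0$, depending only on $\phi$, such that with probability tending to one every polyhedral norm which is a Lyapunov function of \eqref{net} has at least $e^{cn}$ facets.
\end{prop}
\begin{proof}
We first recall the standard argument for a Kashin-type inequality: with probability tending to one,
\begin{equation}\label{kashin}
\max(|f|_1,|X^Tf|_1)\ge\delta\sqrt n\,|f|\qquad(f\in\R^n),
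\end{equation}
where $\delta>0$ is a small absolute constant. A unit vector $f$ with $|f|_1\le\delta\sqrt n$ is within $\sqrt\delta$ of its restriction to its $\lceil\delta n\rceil$ largest entries. All such vectors are therefore within $2\sqrt\delta$ of a deterministic set of $\exp(O(\delta\log(1/\delta))n)$ points $f_0$. Each $f_0$ satisfies $|X^Tf_0|_1\ge\frac12\sqrt n|f_0|$ except with probability $e^{-c'n}$, where $c'$ is absolute. For small $\delta$ a union bound applies. Since $|X|\le3$, we get $|X^Tf|_1\ge(\frac12-7\sqrt\delta)\sqrt n$, which proves \eqref{kashin}.

If the Lyapunov norm has $N$ facets, the norm in \eqref{inv} is $\|y\|=\max_{j\le N}\ip{f_j}y$ for some vectors $f_j$. Let $f$ be the longest of them. Then $M\ge|f|_1$, and $M\ge g|X^Tf|_1$ by \eqref{inv}. Lemma \ref{cube} and \eqref{kashin} give
\[
\tfrac12\delta\sqrt n\,|f|\le M\le C\,\E\|G\|\le C\sqrt{2\log N}\,|f| .\qedhere
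\]
\end{proof}

\section{Main Result}

We now turn Corollary \ref{radius} into a norm, by a variant of the classical construction for families of matrices \cite{RS}.

\begin{theorem}\label{norm}
Let $X$ satisfy Assumption 1, and let $\varepsilon>0$. There are $C,c>0$, depending only on $\varepsilon$ and the law of $\zeta$, such that with probability at least $1-Ce^{-cn}$ there is a norm on $\R^n$ satisfying
\[
|x|\le\|x\|\le C|x|,\qquad \|Xx\|\le(1+\varepsilon)\|x\|,\qquad \|\phi(x)\|\le(1+\varepsilon)\|x\|
\]
for all $x\in\R^n$ and all $\phi\in\Phi$.
\end{theorem}
\begin{proof}
Let $R=CT^{17}$ be as in Corollary \ref{radius}. Choose $T$ so large that $\lambda:=R^{1/(T-1)}\le1+\varepsilon$. With the stated probability, $\Omega_T\subset RB$. Put
\[
\Omega=\bigcap_{t=1}^{T-1}\lambda^{1-t}\Omega_t .
\]
Since $\Omega_1=B$ and $\Omega_t\supset B$ for $t\ge1$, the symmetric convex set $\Omega$ satisfies $R^{-1}B\subset\Omega\subset B$. Let $\|\cdot\|$ be the norm with unit ball $\Omega$.

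Let $f$ be the map $X$ or an element of $\Phi$, and let $a>0$. The class $\Phi$ is invariant under $\phi\mapsto a^{-1}\phi(a\,\cdot)$. Hence \eqref{omega} gives $f(a\Omega_t)\subset a\Omega_{t+1}$, and so
\[
f(a\Omega)\subset a\lambda\bigcap_{t=2}^{T}\lambda^{1-t}\Omega_t\subset a\lambda\Omega .
\]
The last inclusion holds because $\lambda^{1-T}\Omega_T\subset B=\Omega_1$. Thus $\|f(x)\|\le\lambda\|x\|$.
\end{proof}

Together with the previous sections, this solves the problem posed in the introduction.

\begin{theorem}\label{main}
Let $X$ satisfy Assumption 1, and let $W=gX$ with $g>0$ fixed.
\begin{enumerate}[\rm(i)]
\item Let $g<r<1$. There are $C,c>0$, depending only on $g$, $r$ and the law of $\zeta$, and a deterministic set $\mathcal L$ of at most $C^n$ directions, such that the following holds with probability at least $1-Ce^{-cn}$. There is a polyhedral norm $V$, with facet normals in $\mathcal L$, such that
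\[
C^{-1}|x|\le V(x)\le C|x|,\qquad V(W\phi(x))\le rV(x)\qquad(x\in\R^n,\ \phi\in\Phi).
\]
For every bounded $\phi\in\Phi$ the polytopes \eqref{method} satisfy $P_k\subset Cr^k\sqrt n\,(\sup|\phi|)\,B$ for $k\ge1$.
\item Let $g>1$ and let $\phi$ be a sigmoid. With probability tending to one, there is no Lyapunov function, and the sets \eqref{method} do not shrink to the origin for any $\mathcal L$.
\item Let the weights be Gaussian, let $\phi$ be a sigmoid, and let $1/2\le g<1$. With probability tending to one, the least number of facets of a polyhedral Lyapunov norm is $e^{\Theta(n)}$. For every even $d$ there is $g_d<1$, depending on $d$ and $\phi$, such that if $g>g_d$, then with probability tending to one no convex form of degree $d$ is a Lyapunov function.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Choose $\varepsilon$ with $g(1+\varepsilon)^3\le r$. The norm of Theorem \ref{norm} satisfies $\|W\phi(x)\|\le g(1+\varepsilon)^2\|x\|$, and also $\|W\phi(x)\|\le C\sqrt n\sup|\phi|$. Apply Proposition \ref{poly} with $\delta$ so small that $\mu\le1+\varepsilon$. This $\delta$ does not depend on $n$ or $X$, and the sphere has a symmetric $\delta$-net with at most $2(1+2/\delta)^n$ points.

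(ii) By the circular law \cite{TV}, the empirical distribution of the eigenvalues of $X$ tends to the uniform law on the unit disc. So with probability tending to one, $W$ has an eigenvalue of modulus greater than one. Since $\phi'(0)=1$, the origin is unstable. Either a Lyapunov function or shrinking sets $P_k$ would imply that it is stable.

(iii) Combine part (i) with Propositions \ref{forms} and \ref{facets}.
\end{proof}

In particular, take Gaussian weights, a sigmoid, and $g_2<g<1$. With probability tending to one, every criterion which produces a Lyapunov function quadratic in the state fails, while the reduction of dissipativity domain succeeds.

\section{Examples}

We check the assumptions for the usual choices, and give two consequences which use the convexity of $V$.

\begin{enumerate}
\item \emph{Weights.} A standard normal variable is regular with $K=1$. A symmetric variable with variance one and $|\zeta|\le K$ is regular, because $\E e^{\lambda\zeta}\le\cosh(K\lambda)\le e^{K^2\lambda^2/2}$. This covers random signs, uniform weights, and their diluted versions with a fixed connection probability.

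\item \emph{Transfer functions.} The functions $\tanh u$, $\arctan u$ and $\max(-1,\min(1,u))$ are sigmoids. The function $\max(0,u)$ lies in $\Phi$, so the norm $V$ of Theorem \ref{main}(i) is a Lyapunov function for it as well. We do not claim sharpness in that case.

\item \emph{Coupled copies.} Take any finite number of copies of the network, coupled by
\[
x^i_{k+1}=\sum_ja^{ij}_k\,W\phi^j_k(x^j_k),\qquad \sum_j|a_k^{ij}|\le1,\quad \phi_k^j\in\Phi .
\]
The coefficients may depend on time, on the states and on $W$. On the event of Theorem \ref{main}(i), the triangle inequality gives $\max_iV(x^i_{k+1})\le r\max_iV(x^i_k)$. Hence $\max_i|x^i_k|\le C^2r^k\max_i|x_0^i|$, uniformly in the number of copies and in the coupling.

\item \emph{Leaky and continuous time networks.} On the same event, for $0\le\tau\le1$,
\[
V\big((1-\tau)x+\tau W\phi(x)\big)\le(1-\tau+\tau r)V(x).
\]
Letting $\tau\to0$, we see that the solutions of $\dot x=-x+W\phi(x)$ satisfy $V(x(t))\le e^{-(1-r)t}V(x(0))$.
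\end{enumerate}

\section{Conclusion}

Consider large single layer networks without bias, with i.i.d.\ symmetric sub-Gaussian weights and a sigmoid of unit slope. With high probability, a convex Lyapunov function exists and the reduction of dissipativity domain converges for every fixed gain below the threshold of linear stability. For Gaussian weights, convex forms of a fixed degree do not reach this threshold. The result does not make the method efficient, since it uses exponentially many constraints. Networks with biases or several layers are not covered, and the exact threshold for quadratic Lyapunov functions remains to be found.

\end{document}
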